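# The Rate of Truncated Conjugate Directions with Gaussian Search Directions

Claude

*Autonomous unpublished manuscript*

## *Abstract*

This paper studies the truncated generalized conjugate directions algorithm GCD($m$) with independent standard Gaussian search directions. For every symmetric positive definite matrix of order $n$ and every memory $m\le n-2$, we show that the almost sure convergence rate is an explicit alternating product of eigenvalues. The formula is accurate up to a constant and a power of the logarithm of the condition number, both depending only on $n$.

## *Key words*

Conjugate directions, truncated orthogonalization, randomized iterative methods, Lyapunov exponents.

### Introduction

We consider the minimization of

$$q(x)=\tfrac12x^THx-h^Tx,\qquad H\in\mathbb R^{n\times n}\text{ symmetric positive definite},$$

by the GCD($m$) algorithm of Dennis and Turner (1986). Each step minimizes $q$ over the last $m$ steps and one new direction, which may be chosen almost arbitrarily. Their convergence bound is of order $1/\kappa$, where $\kappa$ is the condition number, and it does not involve $m$. Knyazev and Lashuk (2007) showed that memory can indeed be useless when an adversary chooses the directions. We ask what the memory is worth when the directions are drawn at random and so carry no information about the problem.

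We answer this for every spectrum and every $m\le n-2$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. For Gaussian directions and $2m+2\le n$, the asymptotic number of steps per digit is

$$\frac{\lambda_{2m+2}}{\lambda_n}\sqrt{\frac{\lambda_1\lambda_3\cdots\lambda_{2m+1}}{\lambda_2\lambda_4\cdots\lambda_{2m+2}}},$$

up to a constant and a power of $\log\kappa$ that depend on $n$. Thus each stored direction acts on two eigenvalues, and the algorithm pays the square root of the ratio within each pair.

The case $m=0$ is the Gaussian descent method of Gower and Richtárik (2015). Restarting in place of truncation gives their sketch-and-project method, which Dereziński and Rebrova (2024) analyze sharply. In both cases successive projections are independent, and under truncation they are not.

Patel, Jahangoshahi, and Maldonado (2021) give a partial orthogonalization method that, with Gaussian sampling, is our algorithm with $H=AA^T$. They analyze zero memory and full memory and leave the intermediate case open. Sun, Han, and Xie (2025) prove linear convergence in expectation for truncated methods of this kind, and Zeng, Cai, Han, and Xie (2026) treat a least squares method with memory one. We know of no published estimate that determines how the truncated rate depends on the spectrum.

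### The Truncated Algorithm with Gaussian Directions

We work in exact arithmetic and write $x^*=H^{-1}h$.

*Gaussian GCD($m$) Algorithm*

$x_0=0$

for $k=1,2,\dots$ do

&emsp;draw $d_k\sim N(0,I)$ independently, and set $\tau=\max(k-m,1)$

&emsp;$x_k=\operatorname{argmin}\{q(x):x\in x_{k-1}+sp\{p_\tau,\dots,p_{k-1},d_k\}\}$

&emsp;$p_k=x_k-x_{k-1}$

end do

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H$, and put $s=n-m-1$ and $L=1+\log\kappa$. Positive constants $c,C$ depend only on $n$. We write $A\lesssim B$ for $A\le CL^CB$, for measures as well as numbers. Define

$$R=R_m(H)=\frac{\lambda_n}{\lambda_{\min(2m+2,\,n)}}\prod_{a=1}^{\min(m+1,\,s)}\sqrt{\frac{\lambda_{2a}}{\lambda_{2a-1}}},$$

and note that $1/\kappa\le R\le1$. Our main result is the following.

*Theorem 1:* If $h\ne0$ and $0\le m\le n-2$, then the Gaussian GCD($m$) algorithm has the following properties.

- (i) The limit $\Gamma=-\lim_k k^{-1}\log\|x_k-x^*\|_H$ exists almost surely and depends only on $H$ and $m$.
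- (ii) $R\lesssim\Gamma\lesssim R$.

The table lists some special cases.

| Spectrum | Memory | $1/R$ |
|---|---|---|
| any | $m=0$ | $\sqrt{\lambda_1\lambda_2}/\lambda_n$ |
| any | $m=n-2$ | $\sqrt{\lambda_1/\lambda_2}$ |
| $\lambda_2=\dots=\lambda_n$ | $m\le n-2$ | $\sqrt\kappa$ |
| $\lambda_1=\dots=\lambda_{n-1}$ | $2m+3\le n$ | $\kappa$ |
| $\lambda_1=\dots=\lambda_{n-1}$ | $2m+1\ge n$ | $1$ |
| all eigenvalues double | $2m+2\le n$ | $\lambda_{2m+2}/\lambda_n$ |
| $\lambda_i=\theta^{-i}$, $\theta>1$ | $2m+2\le n$ | $\theta^{\,n-3(m+1)/2}$ |

We have $R\ge\kappa^{-1/2}$ whenever $2m+2\ge n$. Hence, in the sense of $\lesssim$, the worst case over all spectra is $\sqrt\kappa$ steps per digit for $n/2-1\le m\le n-2$, and $\kappa$ for every smaller $m$.

We do not track the dependence of the constants on $n$. The theorem describes the effect of the spectrum in fixed dimension, and it makes no assertion as $n\to\infty$ or about other distributions of $d_k$.

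Part (i) is proved in the next section. Part (ii) follows from Theorems 3, 4, and 5.

### The Stationary Distribution of the Stored Directions

For a subspace $X$, let $P_X$ be its orthogonal projector, let $M_X$ be the compression of a matrix $M$ to $X$, and put $D(X)=\det H_X$. We use $|\cdot|$ for Euclidean and Frobenius norms. Densities on subspaces and frames are relative to the uniform probability measure. We need three standard formulas; for the first two see Chikuse (2003).

If $\dim X=j+1$ and $g\sim N(0,M)$, we call $Z=X\cap g^\perp$ an *$M$-Gaussian hyperplane* of $X$. Its density is

$$(\det M_X)^{j/2}(\det M_Z)^{-(j+1)/2}.\tag{1}$$

Next let $V$ be spanned by some of the $v_i$. A uniform subspace $X$ with $\dim X\le\dim V$ is almost surely the graph over $X'=P_VX$ of a map $x\mapsto\sum_{v_i\notin V}(r_i^Tx)v_i$. Here $X'$ is uniform, and the vectors $r_i\in X'$ have joint density

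$$c\,(\det Q)^{-n/2},\qquad Q=I+\textstyle\sum r_ir_i^T.\tag{2}$$

Finally, for $\alpha>j$ the substitution $r=\lambda^{-1/2}M^{1/2}b$ gives

$$\int_{\mathbb R^j}\det(M+\lambda rr^T)^{-\alpha/2}dr=C\lambda^{-j/2}(\det M)^{-(\alpha-1)/2}.\tag{3}$$

For $\alpha=j$, formula (3) holds with $\lesssim$ if $M\succeq\lambda_nI$, $\lambda\le\lambda_1$, and we either insert the weight $(1+|r|^2)^{-1/2}$ or restrict $r$ to $[-1,1]^j$.

Now put $y_k=H^{1/2}(x^*-x_k)$. Let $u_k$ be the unit vector obtained by orthogonalizing $H^{1/2}d_k\sim N(0,H)$ against $u_\tau,\dots,u_{k-1}$. Almost surely $p_k$ and $y_k$ never vanish, $H^{1/2}p_k$ is parallel to $u_k$, and

$$y_k=(I-u_ku_k^T)y_{k-1}.$$

For $k>m$, the *frame* $\omega_k=(u_{k-m},\dots,u_k)$ is a Markov chain, and $y_k$ lies in its orthogonal complement $Y_k$, which has dimension $s$. The *state* $(\omega_k,z_k)$, where $z_k=y_k/|y_k|$, is also a Markov chain. Vectors in frames and states are taken up to sign.

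For a frame $\omega=(u_0,\dots,u_m)$ we write $Y$ for its complement, $W=Y+sp\{u_0\}$, and $\omega'=(u_1,\dots,u_{m+1})$ for the next frame. Let $\pi$ be the probability measure on frames with density

$$D(Y)^{-(s+1)/2}/\mathcal N,$$

where $\mathcal N$ is the normalizing constant.

*Theorem 2:* If $0\le m\le n-2$, then the following hold.

- (i) The measure $\pi$ is stationary. Under $\pi$, the vectors $u_0$ and $u_{m+1}$ are independent and identically distributed given $u_1,\dots,u_m$. Moreover, $W$ has density $D(W)^{-s/2}/\mathcal N$, and $Y$ is an $H$-Gaussian hyperplane of $W$.
- (ii) The chain of states is uniformly ergodic. Its stationary law satisfies $\nu(A)\le C\kappa^C\operatorname{vol}(A)^c$ for every measurable set $A$.

*Proof:*

The next complement is an $H$-Gaussian hyperplane of $W$. By (1), this is also the conditional law of $Y$ under $\pi$ given $u_1,\dots,u_m$. Since $\pi$ is invariant under permutations of the frame, (i) follows.

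For (ii), it suffices to show that, from any state, the probability of being in $A$ after some fixed number of steps lies between $c\kappa^{-C}\operatorname{vol}(A)$ and $C\kappa^C\operatorname{vol}(A)^c$. The density (1) lies between $\kappa^{-n/2}$ and $\kappa^{n/2}$, so we may take $H=I$.

Complete $(u_0,\dots,u_m,z)$ to a matrix in $SO(n)$. A step multiplies it on the right by three factors:

1. a uniform rotation of coordinates $1,m+3,\dots,n$;
2. a rotation in the plane $(1,m+2)$, with angle density proportional to $|\cos\phi|^{s-1}$;
3. a fixed signed cyclic shift of the first $m+1$ coordinates.

The product of $N$ steps is an analytic map from a compact connected manifold to $SO(n)$. It is onto for suitable $N$, because every element of $SO(n)$ is a product of boundedly many rotations in planes $(i,l)$ with $i\le m+1<l$. By Sard's theorem and analyticity, it is a submersion almost everywhere. Its law therefore dominates a multiple of Haar measure on an open set. Since $SO(n)$ is compact and connected, a convolution power does so everywhere. This is the lower bound.

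Let $J$ be the sum of the squared maximal minors of the differential. It is a nonzero analytic function, so $\{J<t\}$ has measure at most $Ct^c$. On $\{J\ge t\}$, the inverse function theorem on balls of radius $ct^C$ bounds the image density by $Ct^{-C}$. The probability of $A$ is thus at most $Ct^c+Ct^{-C}\operatorname{vol}(A)$. Optimizing $t$ gives the upper bound, which further convolution preserves. This is an argument of the kind used by Ricci and Stein (1988). •

Given the past, the loss $\log(|y_{k-1}|/|y_k|)$ exceeds $t$ with probability at most $C\kappa^Ce^{-t}$. The ergodic theorem now proves Theorem 1(i), and $\Gamma$ is the mean loss under $\nu$.

### A Variational Description of the Rate

A *section* is a bounded matrix-valued function $f(\omega)$ whose columns lie in $Y$. Let $E_i$ denote conditional expectation under $\pi$ given all frame vectors except $u_i$, and let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. Define

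$$\mathcal E(f)=\sum_{i=0}^m\|f-E_if\|_\pi^2 .$$

If $F$ depends only on $Y$, then $\mathcal E(F)=(m+1)\min_GE|F(Y)-G(W)|^2$.

*Theorem 3:* If $0\le m\le n-2$, then the following hold.

- (i) There is a section with $|f|\ge n^{-1/2}$ and $\mathcal E(f)\le C\Gamma$.
- (ii) If a section $F$ depends only on $Y$ and $|F|=1$, then $\Gamma\le CL^2(\mathcal E(F)+1/\kappa)$.

*Proof:*

We run the stationary chain. Let $(\omega,z)$ and $(\omega',z')$ be consecutive states and put $\theta=u_{m+1}^Tz$, so that $2\Gamma=-E\log(1-\theta^2)\ge E\theta^2$.

The section $f(\omega)=E[zz^T\mid\omega]$ has trace one, so $|f|\ge n^{-1/2}$. Given $\omega$, the vector $z$ is independent of $\omega'$. Also $f(\omega')u_{m+1}=0$. Hence

$$E\langle f(\omega),f(\omega')\rangle=E\,z^Tf(\omega')z=E\,(1-\theta^2)z'^Tf(\omega')z'\ge\|f\|_\pi^2-2\Gamma .$$

Let $\sigma\omega=(u_1,\dots,u_m,u_0)$. By Theorem 2(i),

$$\|f-E_0f\|_\pi^2+\|f\circ\sigma-E_0f\|_\pi^2=E|f(\omega)-f(\omega')|^2\le4\Gamma .$$

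Since $\sigma$ preserves $\pi$, it follows that $f$ is within $C\sqrt\Gamma$ of $(E_0f)\circ\sigma^i$, which does not depend on $u_i$. This proves (i).

For (ii), let $B_{a,b}$ be the restriction to $Y_a$ of $(I-u_bu_b^T)\cdots(I-u_{a+1}u_{a+1}^T)$. Put $\phi_k(\omega)=E[B_{0,k}F(Y_0)\mid\omega_k=\omega]$. Then

$$\phi_{k+1}(\omega')=(I-u_{m+1}u_{m+1}^T)\,E_0\phi_k(\omega).$$

The subspaces $Y$ and $Y'$ have the same law given $u_1,\dots,u_m$, so

$$\|\phi_{k+1}\|_\pi^2\le\|\phi_k\|_\pi^2-\|\phi_k-E_0\phi_k\|_\pi^2,\qquad
\langle F,\phi_k-\phi_{k+1}\rangle_\pi=\langle F-E_0F,\phi_k-E_0\phi_k\rangle_\pi .$$

Sum over $k<N$ and apply the Cauchy–Schwarz inequality. The number $\epsilon=1-\langle F,\phi_N\rangle_\pi$ satisfies

$$\epsilon^2\le N\mathcal E(F)\,(1-\|\phi_N\|_\pi^2)\le2N\mathcal E(F)\,\epsilon .$$

Since $\|B_{0,N}\|\le1$ and $E\|B_{0,N}\|\ge1-\epsilon$, we obtain

$$P(\|B_{0,N}\|<\tfrac12)\le4N\mathcal E(F).\tag{4}$$

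Now let $N$ be a power of two in $[\kappa,2\kappa)$. Bisect $(0,N]$ repeatedly, stopping at intervals that have length one or satisfy $\|B_{a,b}\|\ge\frac12$. Applying (4) at each dyadic length shows that the expected number of pieces is at most $1+CLN\mathcal E(F)$.

Let $\Xi$ be the largest of the $N$ one-step losses and of the numbers $\log(\|B_{a,b}\|/|B_{a,b}z_a|)$ over dyadic intervals. For fixed $d_{a+1},\dots,d_b$, a leading right singular vector of $B_{a,b}$ is a function of $\omega_a$ alone. The states in which its inner product with $z_a$ has modulus below $e^{-t}$ have volume at most $Ce^{-t}$. Theorem 2(ii) and a union bound give $P(\Xi>t)\le C\kappa^Ce^{-ct}$.

Each piece loses at most $\Xi+\log2$, and there are at most $N$ pieces. Therefore

$$N\Gamma\le CL\,(1+CLN\mathcal E(F))+N\,E(\Xi-CL)_+ .$$

The last term is bounded when $C$ is large enough. •

### The Lower Bound on the Rate

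We remove two eigenvalues and one stored direction at a time. Suppose $m,s\ge1$, and let $\tilde H$ be the restriction of $H$ to $\tilde V=sp\{v_3,\dots,v_n\}$. A tilde marks the objects belonging to $(\tilde H,m-1)$. Thus $\dim\tilde Y=s-1$, $\dim\tilde W=s$, and

$$R=\sqrt{\lambda_2/\lambda_1}\,\tilde R .$$

The definitions also make sense for $s=0$, where $Y=\{0\}$ and $D(Y)=\mathcal N=R=1$.

Let $\gamma_1,\gamma_2$ be independent and uniform in the unit ball of $\tilde V$, and define

$$Jx=x+\sum_{i=1,2}\lambda_i^{-1/2}(\gamma_i^T\tilde H^{1/2}x)\,v_i,\qquad x\in\tilde V .$$

This map multiplies both $|x|^2$ and $\|x\|_H^2$ by factors in $[1,3]$.

We compare two laws for a frame $\omega$ together with a hyperplane $Z$ of $Y$. Under $\pi^*$, the frame has law $\pi$ and $Z$ is an $H$-Gaussian hyperplane. Under $\rho$, we draw $(\tilde Y,\tilde W)$ from $\tilde\pi$, set $Z=J\tilde Y$ and $Y=J\tilde W$, and choose a uniform frame of $Y^\perp$.

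*Lemma 1:* We have $\mathcal N\lesssim(\lambda_1\lambda_2)^{-s/2}\tilde{\mathcal N}\le C\mathcal N$ and $\rho\lesssim\pi^*$.

*Proof:*

In the coordinates $(\tilde W,r_1,r_2)$ of (2), the measure $D(Y)^{-(s+1)/2}dY$ has density

$$c\,\det(\tilde H_{\tilde W}+\lambda_1r_1r_1^T+\lambda_2r_2r_2^T)^{-(s+1)/2}(\det Q)^{-m/2}.\tag{5}$$

Bound the last factor by $(1+|r_2|^2)^{-1/2}$ and integrate $r_1$, then $r_2$, by (3). The result is $\lesssim(\lambda_1\lambda_2)^{-s/2}D(\tilde W)^{-(s-1)/2}$. By (1), the integral of $D(\tilde W)^{-(s-1)/2}$ is $\tilde{\mathcal N}$. This gives the first inequality.

Under $\rho$ we have $r_i=\lambda_i^{-1/2}P_{\tilde W}\tilde H^{1/2}\gamma_i$, so $(\tilde W,r_1,r_2)$ has density at most

$$C(\lambda_1\lambda_2)^{s/2}D(\tilde W)^{-(s+1)/2}/\tilde{\mathcal N}.$$

On its support, (5) is at least $cD(\tilde W)^{-(s+1)/2}$. Integration gives the second inequality. The first inequality shows that the $\rho$-law of $Y$ is $\lesssim$ its $\pi$-law.

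Finally, given $Y$, the hyperplane $J\tilde Y$ is Gaussian for a form within a factor 3 of $H_Y$. By (1), the two conditional densities of $Z$ have bounded ratio. •

Under $\pi^*$, write $Y=Z+sp\{w\}$ with a unit vector $w\perp Z$. Then $D(Y)=D(Z)\eta$, where

$$\eta=\min_{x\in Z}\|w+x\|_H^2=w^TAw$$

and $A$ is a Schur complement acting on $Z^\perp$. Its eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ lie in $[\lambda_n,\lambda_1]$.

By (1), the density of $\pi^*$ is proportional to $D(Y)^{-1}D(Z)^{-s/2}$. Given $Z$, the orthonormal basis $(w,u_0,\dots,u_m)$ of $Z^\perp$ therefore has density proportional to $1/\eta$. In the next lemma, integrals are over uniform bases of $Z^\perp$.

*Lemma 2:* If $m\ge1$, $f$ is a section, and $F(Z)=P_Z\int f$, then

$$\int\frac{|f-F(Z)|^2}{\eta}\lesssim\sqrt{\frac{\alpha_1}{\alpha_2}}\;S,\qquad\text{where } S=\sum_i\int\frac{|f-E_if|^2}{\eta}.$$

*Proof:*

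Scale so that $\alpha_1=1$. Put $\bar f=\int f$, $g=f-\bar f$, and $g_i=E_if-\bar f$.

The function $g_i$ is invariant under rotations in the plane $(w,u_i)$. Such a rotation therefore changes $g$ by at most $2\sqrt S$ in the unweighted $L^2$ norm. Every rotation of the basis is a product of boundedly many of these, so averaging gives $\int|g|^2\le CS$.

Suppose first that $\alpha_2=1$. We adapt the usual proof of the planar Hardy inequality. Let $\partial_i$ differentiate along the rotation of $(w,u_i)$. Then

$$\sum_i(\partial_i\eta)^2\le4\eta,\qquad\sum_i\partial_i^2\eta=2\operatorname{tr}A-2(m+2)\eta\ge4-C\eta .$$

Choose $\Psi$ with $\eta\Psi'(\eta)=1+\log(\kappa\eta)\in[1,L]$, and put $\psi_i=\partial_i^2\Psi(\eta)$. Since $\Psi''\le0$,

$$\sum_i\psi_i\ge4/\eta-CL,\qquad|\psi_i|\le CL/\eta,\qquad\int|g_i|^2\psi_i=0 .$$

With $X=\int|g|^2/\eta$, these give

$$4X\le CL\int|g|^2+\sum_i\int(|g|^2-|g_i|^2)\psi_i\le CL(S+\sqrt{SX}).$$

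Hence $X\le CL^2S$.

In general, raise $\alpha_2$ to 1, obtaining $A^+$ and $\eta^+\ge\eta$. The mean of $1/\eta$ over the unit circle of a plane $P$ is $(\det A_P)^{-1/2}$. Also $\det A_P^+\le\alpha_2^{-1}\det A_P$, because $A^+-A$ has rank at most one and $A^+\preceq A/\alpha_2$. Since $g_0$ is constant on circles, the case already proved gives

$$\int|g_0|^2/\eta\le\alpha_2^{-1/2}\int|g_0|^2/\eta^+\lesssim\alpha_2^{-1/2}S.$$

Consequently $X\lesssim\alpha_2^{-1/2}S$.

It remains to estimate $e=P_{Z^\perp}\bar f$. The columns of $P_{Z^\perp}f$ are multiples of $w$, so $|(I-ww^T)e|\le|g|$. Use eigenvector coordinates for $A$. The band $|w_1|\le\sqrt{\alpha_2}/2$ has measure at least $c\sqrt{\alpha_2}$. On it $\eta\le2\alpha_2$, and the mean of $ww^T$ is at most $I/2$ because $m\ge1$. Thus $X\ge c|e|^2/\sqrt{\alpha_2}$.

On the other hand, $2\eta\ge w_1^2+\alpha_2w_2^2+1/\kappa$, and polar coordinates give $\int1/\eta\le CL/\sqrt{\alpha_2}$. Therefore $\int|e|^2/\eta\le CLX$. •

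*Theorem 4:* For $0\le m\le n-1$ there is a probability measure $\mu\lesssim\pi$ such that $R\int|f|^2d\mu\lesssim\mathcal E(f)$ for every section $f$.

*Proof:*

We use induction on $m$. If $s=0$, every section vanishes.

If $m=0$ and $s\ge1$, take $\mu=\pi$. Then $\mathcal E(f)=\|f-Ef\|_\pi^2$ and $|u_0^TEf|\le|f-Ef|$, so it suffices to show that $Eu_0u_0^T\succeq cRI$. This matrix is diagonal in the eigenvector basis, with entries $E[\lambda_i\xi_i^2/\sum_l\lambda_l\xi_l^2]$ for standard Gaussian $\xi$. The first entry is at least $1/n$. Restricting to $|\xi_1|\le\sqrt{\lambda_2/\lambda_1}$ shows that the others are at least $c\lambda_n/\sqrt{\lambda_1\lambda_2}=cR$.

Now let $m,s\ge1$. If $Z\subset J\tilde V$ and $x\in sp\{v_1,v_2\}$, then the squared $H$-distance from $x$ to $Z$ is at least $\|x\|_H^2/3$. Hence $\alpha_2\ge\lambda_2/3$ on the support of $\rho$. Integrate Lemma 2 over the $Z$ with $\alpha_2\ge\lambda_2/3$, and use Lemma 1, to get

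$$\int|f-F(Z)|^2d\rho\lesssim\sqrt{\lambda_1/\lambda_2}\;\mathcal E(f).\tag{6}$$

For fixed $J$, the function $\tilde f_J(\tilde Y)=P_{\tilde V}F(J\tilde Y)$ is a section for the reduced problem, and $|F(J\tilde Y)|^2\le3|\tilde f_J(\tilde Y)|^2$. Given $J$ and $\tilde W$, the frame $\omega$ is independent of $\tilde Y$. Thus

$$E_J\,\tilde{\mathcal E}(\tilde f_J)\le m\int|f-F(Z)|^2d\rho .$$

Define $\mu$ in the same way as $\rho$, with $\tilde\mu$ in place of $\tilde\pi$. Then $\mu\lesssim\rho\lesssim\pi^*$. By (6) and the induction hypothesis,

$$\int|f|^2d\mu\le2\int|f-F|^2d\mu+6E_J\int|\tilde f_J|^2d\tilde\mu\lesssim\sqrt{\lambda_1/\lambda_2}\;\tilde R^{-1}\mathcal E(f).$$

The frame marginal of $\mu$ has the required properties. •

Applying Theorem 4 to the section of Theorem 3(i) proves $R\lesssim\Gamma$.

### The Upper Bound on the Rate

We now construct a slowly varying section. For a smooth function $\varphi$ of a subspace $Z$ and a positive definite $M$, define

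$$|\nabla\varphi|_M(Z)=\sup\Big|\tfrac{d}{dt}\varphi\big((I+tu\ell^T)Z\big)\Big|_{t=0}.$$

The supremum is over $|u|\le1$ and over $\ell$ such that $|\ell^Tz|\le\|z\|_M$ for $z\in Z$. If $M\succeq M'$, all eigenvalues of $M_Z$ relative to $M'_Z$ are at least one, so

$$|\nabla\varphi|_M\le(\det M_Z/\det M'_Z)^{1/2}\,|\nabla\varphi|_{M'}.\tag{7}$$

Part (i) of the next lemma is a variant of the weighted Poincaré inequalities for Cauchy measures studied by Bobkov and Ledoux (2009).

*Lemma 3:* If $Z$ is an $M$-Gaussian hyperplane of $X$ and $\bar\varphi(X)=E\varphi(Z)$, then

- (i) $E|\varphi(Z)-\bar\varphi(X)|\le C\|M_X\|^{-1/2}\,E|\nabla\varphi|_M(Z)$;
- (ii) $|\nabla\bar\varphi|_M(X)\le C(\|M\|/\|M_X\|)^{1/2}\,E|\nabla\varphi|_M(Z)$.

*Proof:*

Let $w$ be a leading unit eigenvector of $M_X$, with eigenvalue $\alpha$, and let $j=\dim Z$. Then

$$Z=\{x-\alpha^{-1/2}(b^TM_X^{1/2}x)w:\ x\in X,\ x\perp w\},$$

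where $b$ has density proportional to $(1+|b|^2)^{-(j+1)/2}$.

For the point $z\in Z$ corresponding to $x$, both $|M_X^{1/2}x|$ and $|b^TM_X^{1/2}x|$ are at most $\|z\|_M$. Hence $|\nabla_b\varphi|$ and $|b\cdot\nabla_b\varphi|$ are both at most $C\alpha^{-1/2}|\nabla\varphi|_M$.

Let $\chi=|\varphi-\varphi_0|$, where $\varphi_0$ is the mean of $\varphi$ on the ball $|b|^2\le2j+2$. Integration by parts gives

$$E\chi=E\frac{(j+1)\chi}{1+|b|^2}+E\,b\cdot\nabla_b\chi .$$

Outside the ball, the first term contributes at most $\frac12E\chi$. Inside, it contributes at most $CE|\nabla_b\varphi|$ by the ordinary Poincaré inequality. This proves (i).

For (ii), put $T_t=I+tu\ell^T$. An $M$-Gaussian hyperplane of $T_tX$ is the image under $T_t$ of a Gaussian hyperplane of $X$ for the form $\|T_tx\|_M^2$. At $t=0$, the derivative of this form is at most $2\|M\|^{1/2}\|x\|_M^2$ in modulus. By (1), the logarithmic derivative of the density is at most $C\|M\|^{1/2}$ in modulus, and it has mean zero. Therefore

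$$|\nabla\bar\varphi|_M\le E|\nabla\varphi|_M+C\|M\|^{1/2}E|\varphi-\bar\varphi| ,$$

and (i) completes the proof. •

*Theorem 5:* If $0\le m\le n-2$, there is a section $F$ depending only on $Y$, with $|F|=1$ and $\mathcal E(F)\lesssim R$.

*Proof:*

**The case $n\le2m+2$.** Here $2s\le n$. Let $H_k$ be $H$ with $\lambda_1,\dots,\lambda_{k-1}$ replaced by $\lambda_n$. Put $H_0=H$ and $D_k(X)=\det(H_k)_X$.

Starting from $Z_0=Y$, let $Z_a$ be an $H_{2a}$-Gaussian hyperplane of $Z_{a-1}$ for $1\le a<s$. The last subspace is a line. Define

$$F_a(Z_a)=E[P_{Z_{s-1}}\mid Z_a].$$

Then $F_0$ is a smooth positive semidefinite section of trace one. It suffices to prove $\mathcal E(F_0)\lesssim R$, since normalization costs only a constant.

Given $Y$, the vector $u_0$ is uniform in $Y^\perp$. Also $|P_Wv_1|\ge|u_0^Te|$, where $e$ is a unit vector of $Y^\perp$ along $P_{Y^\perp}v_1$ (any unit vector of $Y^\perp$ if this vanishes). Since $\|H_W\|\ge\max(\lambda_n,\lambda_1|P_Wv_1|^2)$, we get $E[\|H_W\|^{-1/2}\mid Y]\lesssim\lambda_1^{-1/2}$. Lemma 3(i) and the boundedness of $F_0$ give

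$$\mathcal E(F_0)\lesssim\lambda_1^{-1/2}\,E|\nabla F_0|_H.\tag{8}$$

Apply (7) and Lemma 3(ii) alternately, ending with $|\nabla F_{s-1}|_{H_{2s}}\le C\lambda_{2s}^{1/2}$. Inserting the densities (1), we find

$$\mathcal N\,E|\nabla F_0|_H\le C\lambda_{2s}^{1/2}\int\prod_{a=0}^{s-1}\frac{D_{2a+2}(Z_a)^{(s-a-2)/2}}{D_{2a}(Z_a)^{(s-a)/2}}\prod_{a=1}^{s-1}t_a,\tag{9}$$

where $t_a^2=\lambda_{2a}/\|(H_{2a})_{Z_{a-1}}\|$ and the integral is over uniform flags.

To generate such a flag, take $\Omega\in\mathbb R^{n\times s}$ uniform subject to $\frac14I\preceq\Omega^T\Omega\preceq I$, and let its last $s-a$ columns span $Z_a$. Let $r_{i,a}$ consist of the last $s-a$ entries of row $i$. Then $D_k(Z_a)$ is within a constant factor of

$$\Delta_{k,a}=\det\Big(\lambda_nI+\sum_{i\ge k}\lambda_ir_{i,a}r_{i,a}^T\Big),$$

and $t_a^2\le C\lambda_{2a}/(\lambda_n+\lambda_{2a+1}\Omega_{2a+1,a}^2)$. We make these replacements and enlarge the domain to $[-1,1]^{n\times s}$.

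We integrate in stages $a=1,\dots,s$. With $j=s-a+1$, stage $a$ begins with the factor $\Delta_{2a-1,a-1}^{-j/2}\Delta_{2a,a-1}^{(j-2)/2}$. Each of the following integrations costs a factor at most $CL$.

1. Integrating $r_{2a-1,a-1}$ by (3) leaves $\lambda_{2a-1}^{-j/2}\Delta_{2a,a-1}^{-1/2}$.
2. The determinant $\Delta_{2a,a-1}$ is a quadratic in $\Omega_{2a,a}$, with leading coefficient $\lambda_{2a}\Delta_{2a+1,a}$ and minimum at least $\lambda_n^j$. Integrating that entry replaces $\Delta_{2a,a-1}^{-1/2}$ by $(\lambda_{2a}\Delta_{2a+1,a})^{-1/2}$. If $a=s$, the new determinant is empty and we stop.
3. The entry $\Omega_{2a+1,a}$ now occurs only in $t_a$. Integrating it gives $(\lambda_{2a}/\lambda_{2a+1})^{1/2}$.
4. Integrating $r_{2a,a}$ by (3) replaces $\Delta_{2a,a}^{-(j-1)/2}$ by $\lambda_{2a}^{-(j-1)/2}\Delta_{2a+1,a}^{-(j-2)/2}$. Together with item 2, this produces the starting factor of stage $a+1$.

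The integral in (9) is therefore

$$\lesssim\ \prod_{a=1}^s(\lambda_{2a-1}\lambda_{2a})^{-(s-a+1)/2}\ \prod_{a=1}^{s-1}(\lambda_{2a}/\lambda_{2a+1})^{1/2}.$$

By repeated use of Lemma 1, the first product is at most $C\mathcal N$. The recursion ends either at $s=0$, or at $n=2$, $m=0$, where $\mathcal N=(\det H)^{-1/2}$. Substitution in (8) gives $\mathcal E(F_0)\lesssim R$.

**The case $n>2m+2$.** Let $V=sp\{v_1,\dots,v_{2m+2}\}$ and scale so that $\lambda_{2m+2}=1$. From here on, primes refer to the problem $(H_V,m)$, so that $R=\lambda_nR'$. The first case supplies a section $F'$ of trace one, and its conditional mean $G'$ given $W'$, with

$$E_{\pi'}|F'(Y')-G'(W')|^2\lesssim R' .$$

We first turn $F'$ into a slowly varying projector with kernel $Y'$. Let $\mathcal U$ be the set of matrices $U$ on $V$ with $\|H_V^{1/2}(U-I)\|\le\frac12$. Each distorts the Euclidean norm and the $H$-norm by bounded factors, and so changes the density of $(Y',W')$ by a bounded factor.

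Let $\psi$ be a fixed smooth bump function of $H_V^{1/2}(U-I)$, supported in $\mathcal U$ and normalized for Haar measure on $GL(V)$. For a matrix function $\Phi$ of a subspace $X\subset V$, define

$$\Phi^\psi(X)=\int\psi(U)\,U^{-1}\Phi(UX)U\,dU,\qquad
T_\Phi(X)e=\sum_{i\le2m+2}\tfrac d{dt}\Phi^\psi\big((I+tev_i^T)X\big)v_i\Big|_{t=0}.$$

The map $T_\Phi(X)$ is linear in $e\in V$ and vanishes on $X$.

The matrix $(I+tev_i^T)^{-1}F'^\psi((I+tev_i^T)Y')$ has its range in $Y'$. Differentiate it, apply it to $v_i$, and sum over $i$. Since $\operatorname{tr}F'^\psi=1$, we get

$$T_{F'}(Y')e-e\in Y'.\tag{10}$$

Invariance of Haar measure gives

$$\Phi^\psi(BX)=\int\psi(UB^{-1})\,BU^{-1}\Phi(UX)UB^{-1}dU.$$

Differentiating this formula with $B=I+tev_i^T$ does not differentiate $\Phi$, and $|e|\le\|e\|_H$. Hence

$$|T_{F'}(Y')e-T_{G'}(W')e|^2\le C\beta\,\|e\|_H^2,\tag{11}$$

where $\beta$ is the mean of $|F'(UY')-G'(UW')|^2$ over $\mathcal U$. In particular, $E_{\pi'}\beta\lesssim R'$.

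Return to $\mathbb R^n$, and put $Y'=Y\cap V$ and $W'=W\cap V$. Almost surely there is an $e\in V$ with $v_n+e\in Y$, and it is unique modulo $Y'$. Define

$$F(Y)=v_n+T_{F'}(Y')e,\qquad G(W)=v_n+T_{G'}(W')e .$$

These depend only on $Y$ and on $W$, respectively. Both have norm at least one, and $F(Y)\in Y$ by (10). Choose $e$ of least $H$-norm. By (11),

$$\mathcal E(F/|F|)\le C\,E\min(1,\beta\|e\|_H^2).\tag{12}$$

It remains to bound the law of $(Y',W',e)$. Put $K=H^{-1}$, so that $D(Y)=\det H\,\det K_{Y^\perp}$. As in (2), write $Y^\perp$ as a graph over the complement $S$ of $Y'$ in $V$. Substitute $r_i=\lambda_i^{1/2}K_S^{1/2}b_i$ for $i>2m+2$. The condition on $e$ is $P_Se=-r_n$, so $\|e\|_H^2=\lambda_n|b_n|^2$.

The uniform hyperplane $W^\perp$ of $Y^\perp$ projects to a $Q$-Gaussian hyperplane $S_0$ of $S$, which is the complement of $W'$ in $V$. When we combine (1) and (2), the powers of $\det Q$ cancel, because $s+1+m=n$. The joint density of $(S,S_0,b)$ is thus proportional to

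$$(\det K_S)^{-(m+2)/2}\cdot\det\Big(I+\sum b_ib_i^T\Big)^{-(s+1)/2}\cdot(\det Q_{S_0})^{-(m+1)/2}.$$

The first factor gives the law $\pi'$. By repeated use of (3), the second is integrable and gives $b_n\in\mathbb R^{m+1}$ a density proportional to $(1+|b_n|^2)^{-(m+3)/2}$. Under that density, $P(|b_n|^2>t)\le C/t$.

The third factor is at most one. It is at least $c$ when all $|b_i|\le1$, since $\lambda_iK_S\preceq I$. The joint law is therefore at most $C$ times the product law given by the first two factors. Now (12) yields

$$\mathcal E(F/|F|)\le C\,E_{\pi'}\Big[\lambda_n\beta\log\Big(2+\frac1{\lambda_n\beta}\Big)\Big]\lesssim\lambda_nR'+1/\kappa\le2R .\ \bullet$$

Theorems 3(ii) and 5 give $\Gamma\lesssim R$, and the proof of Theorem 1 is complete.

We close by relating the result to other bounds. When $m\ge1$ and $2m+2\le n$, the $m$th stored direction multiplies $R$ by

$$\lambda_{2m}\big/\sqrt{\lambda_{2m+1}\lambda_{2m+2}}\ \ge1 .$$

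For Gaussian directions, and up to the factors hidden in $\lesssim$, this measures what the memory-independent bound of Dennis and Turner leaves out.

Restarting behaves differently. Suppose the stored directions are discarded every $m+1$ steps, and $n\ge m+4$. Each cycle multiplies the mean error along $v_n$ by $1-E|Pv_n|^2$, where $P$ projects onto $m+1$ independent $N(0,H)$ vectors. Keeping only the first $m+3$ coordinates in their Gram matrix, and using the mean of an inverse Wishart matrix, gives

$$E|Pv_n|^2\le(m+1)\lambda_n/\lambda_{m+3}.$$

Measured by its mean error, the restarted method thus removes at most $m+2$ eigenvalues. Measured by its almost sure rate, the truncated method removes $2m$ when the eigenvalues are double. Yet a single large eigenvalue above a flat spectrum costs it $\sqrt\kappa$ for every $m\le n-2$.
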